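# Tight Bounds for Langevin MCMC with Exact Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin MCMC can be alternated with Gibbs or Metropolis moves that preserve the target $p^*$ exactly. We show that such moves can slow it down by a polynomial factor. Let $-\log p^*$ be $L$ smooth and $m$ strongly convex on $\mathbb R^d$, and let $\kappa=L/m$. With the best stepsize schedule, the worst-case number of steps needed to reach KL-divergence $\epsilon$ is $\Theta(\kappa^2d/\epsilon)$. The rate of Cheng and Bartlett is therefore optimal for these chains in all three parameters, and the faster rates since proved for the plain algorithm do not extend to them. With at most $J\ge1$ exact moves, the answer is $\tilde\Theta(\min\{\kappa\sqrt{Jd/\epsilon},\,\kappa^2d/\epsilon\})$. We also give matching bounds without strong convexity.

## 1 Introduction

Consider a target density $p^*\propto e^{-U}$ on $\mathbb R^d$. A step of Langevin MCMC with stepsize $h$ is

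$$x\mapsto x-h\nabla U(x)+\sqrt{2h}\,\xi,\qquad \xi\sim N(0,I).\tag{1}$$

Cheng and Bartlett [1] proved that, with $h=m\epsilon/(16dL^2)$, the KL-divergence to $p^*$ falls below $\epsilon$ after $\tilde O(\kappa^2d/\epsilon)$ steps. Their proof treats the divergence as an objective, which decreases whenever it exceeds $\epsilon$.

A proof of this kind covers more than (1). A Markov kernel that preserves $p^*$ cannot increase the KL-divergence, so such *exact moves* may be inserted between the steps. Samplers of this form are used in practice. For example, the experiments of [11] alternate (1) with Metropolized proposals from a normalizing flow.

For (1) alone, Wasserstein arguments have since given the rates $\kappa d/\epsilon$ [7] and $\kappa\sqrt{d/\epsilon}$ [9]. An exact move introduces no error of its own, so one might expect these rates to persist when exact moves are added.

In this paper we show that they do not. We construct a reversible Gibbs move that accumulates the discretization error of (1) and forces $\Omega(\kappa^2d/\epsilon)$ steps. We also determine the cost of any given number of exact moves. Up to a logarithm, each move can add $dL^2h^2$ to the divergence, and no more.

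## 2 Related Work

Nonasymptotic guarantees for (1) go back to Dalalyan [2] and Durmus and Moulines [3]. Vempala and Wibisono [4] extended the rate of [1] to log-Sobolev targets, using a one-step recursion that involves only the KL-divergence. Their argument was refined in [5, 6]. Our Lemma 1 is essentially from those two papers.

Durmus, Majewski and Miasojedow [7] and Wibisono [8] studied (1) as a gradient step followed by a heat flow. Our Lemma 2 uses the splitting of [7, Proposition 2], but replaces its error term $dLh$ by $O(dL^2h^2)$ plus a telescoping term. We pass from averages to the last iterate by the method of Shamir and Zhang [17].

Pedrotti and Whalley [9] recently proved that the stationary law of (1) is within $6h\sqrt{\kappa Ld}$ of $p^*$ in $W_2$, and noted that Gaussian targets match their rate. Altschuler and Chewi [10] obtain $\sqrt d$ rates in KL-divergence under a third-derivative condition. Neither paper allows exact moves.

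Potentials that oscillate on the scale of one step were used for lower bounds in [12, 13]. The closest construction is that of Chen, Chewi, Lu and Zhang [13] for Heun's method, where the potential couples oscillating coordinates to a weakly confined one. Our potential is separable, and only the exact move couples the coordinates. The move is a data augmentation step [16]. Its effect is analogous to Parrondo's paradox [14] and to the information ratchet of Mandal and Jarzynski [15], in which biased bits drive directed motion.

## 3 Our Contribution

Our main result is a lower bound that holds for every stepsize schedule (Theorem 1), with a matching upper bound (Theorem 2). Table 1 lists the number of Langevin steps needed to bring each quantity below $\epsilon$.

**Table 1: Iteration complexity with and without exact moves**

| | Exact moves | $mW_2^2$ | KL |
|---|---|---|---|
| [1] | none | $\tilde O(\kappa^2d/\epsilon)$ | $\tilde O(\kappa^2d/\epsilon)$ |
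| [7] | none | $\tilde O(\kappa d/\epsilon)$ | $\tilde O(\kappa d/\epsilon)$, averaged law |
| [9] | none | $\tilde O(\kappa\sqrt{d/\epsilon})$ | – |
| this paper | $1\le J\le\kappa^2d/\epsilon$ | $\tilde\Theta(\kappa\sqrt{Jd/\epsilon})$ | $\tilde\Theta(\kappa\sqrt{Jd/\epsilon})$ |
| this paper | unrestricted | $\Theta(\kappa^2d/\epsilon)$ | $\Theta(\kappa^2d/\epsilon)$ |

Theorem 3 gives the worst-case long-run bias when a move is made every $n$ steps. Theorem 4 shows that, without strong convexity, the $d/\epsilon^3$ rate of [1] is tight for chains that stay within a fixed $W_2$ distance of the target.

These are worst-case statements. The target and the move depend on the stepsizes, and we do not claim that any particular move in common use behaves this way. We prove no lower bound in total variation.

## 4 Definitions

We call $U\in C^2(\mathbb R^d)$ **admissible** if it is minimized at $0$, $e^{-U}$ is integrable, and

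$$mI\preceq\nabla^2U\preceq LI .$$

We take $m>0$, except in Sections 5.1 and 7, where $m=0$ is allowed. We write $F(\mu)=\mathrm{KL}(\mu\|p^*)$, and $P_h$ for the Markov kernel of (1).

An **exact move** is a Markov kernel $K$ with $p^*K=p^*$. Given stepsizes $h_k>0$ and exact moves $K_k$, the **hybrid chain** has laws

$$p_k=p_{k-1}P_{h_k}K_k .\tag{2}$$

Its **number of moves** is the number of $K_k$ that differ from the identity.

The Euclidean norm is $|\cdot|$, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random vector $Z$. The set of laws with finite second moment is $\mathscr P_2$, and $W_1,W_2$ are the Wasserstein distances. The letter $c$ denotes a positive universal constant, which may change from line to line.

### 4.1 Background on entropy and Wasserstein distance

Let $H(\mu)=\int\mu\log\mu$. On $\mathscr P_2$, $F(\mu)$ equals $H(\mu)+\mathbb E_\mu U$ up to an additive constant. We use four standard facts.

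**Data processing.** Every exact move satisfies $F(\mu K)\le F(\mu)$.

**Geodesic convexity** [18, Chapter 9]. The constant-speed geodesic $(\nu_\theta)_{\theta\in[0,1]}$ from $\mu\in\mathscr P_2$ to $p^*$ satisfies

$$W_2(\mu,\nu_\theta)=\theta W_2(\mu,p^*),\qquad F(\nu_\theta)\le(1-\theta)F(\mu)-\tfrac m2\theta(1-\theta)W_2^2(\mu,p^*).\tag{3}$$

**Talagrand's inequality** [19]. Combined with Jensen's inequality, it gives

$$2F(\mu)\ge mW_2^2(\mu,p^*)\ge m\,|\mathbb E_\mu x-\mathbb E_{p^*}x|^2.\tag{4}$$

**Heat flow.** Let $\tilde\mu_0,\nu\in\mathscr P_2$ with $H(\nu)<\infty$, and let $\tilde\mu_t=\tilde\mu_0*N(0,2tI)$. By [18, Chapter 11],

$$W_2^2(\tilde\mu_h,\nu)-W_2^2(\tilde\mu_0,\nu)\le2\int_0^h\big(H(\nu)-H(\tilde\mu_t)\big)\,dt.\tag{5}$$

The Fisher information $\mathcal I(\tilde\mu_t)=\mathbb E_{\tilde\mu_t}|\nabla\log\tilde\mu_t|^2$ is nonincreasing in $t$ and equals $-\frac d{dt}H(\tilde\mu_t)$ [20].

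## 5 Preliminary Lemmas

The lemmas of this section are proved in Section 8.

### 5.1 Uninterrupted runs of Langevin steps

Here $m\ge0$, $h\le\frac1{4L}$, and $\mu\in\mathscr P_2$ has $F(\mu)<\infty$. Let $x_0\sim\mu$, let $B_t$ be an independent Brownian motion, and define for $t\in[0,h]$

$$x_t=x_0-t\nabla U(x_0)+\sqrt2B_t,\qquad g_t=\nabla U(x_t).$$

Let $\mu_t$ be the law of $x_t$, so that $\mu_h=\mu P_h$. For $t>0$ put $w_t=\nabla\log(\mu_t/p^*)(x_t)$. Finally, set

$$\delta=dL^2h^2 .$$

**Lemma 1.** $\displaystyle F(\mu P_h)+\frac12\int_0^h\|w_t\|^2\,dt\le F(\mu)+4\delta$.

Iterating Lemma 1 charges $O(\delta)$ for every step. The next two lemmas show that a whole run of steps costs little more than one step.

**Lemma 2.** For every $\nu\in\mathscr P_2$,

$$3F(\mu P_h)-2F(\mu)\le F(\nu)+\frac{W_2^2(\mu,\nu)-W_2^2(\mu P_h,\nu)}{2h}+28\delta .$$

**Lemma 3.** If $n\ge1$ and $mnh\le1$, then

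$$F(\mu P_h^n)\le\Big(1-\frac{mnh}6\Big)F(\mu)+28\,\delta\log(en).$$

### 5.2 A Gibbs move that accumulates error

Rescaling $x$ by $\sqrt m$ and $h$ by $m$ leaves $F$, $mW_2^2$ and $Lh$ unchanged. So in this subsection we take $m=1$ and $L=\kappa\ge4$. We work in the plane, with

$$U(x,y)=\tfrac12x^2+V(y),\qquad p^*=N(0,1)\otimes q,\qquad q\propto e^{-V}.$$

Fix $r>0$ and a function $f$ with $|f|\le1$ and $\mathbb E_qf=0$. The move $K_r$ acts on $(x,y)$ in two stages.

1. Draw a sign $s\in\{\pm1\}$ with mean $f(y)$, and set $u=x+rs$.
2. Draw a sign $\sigma$ with mean $\tanh(ru)$. Output $x'=u-r\sigma$ and $y'\sim(1+\sigma f)q$.

If $(x,y)\sim p^*$, then $s$ is a fair sign independent of $x$. By Bayes' rule, stage 2 then samples the conditional law of $(s,x,y)$ given $u$. So $K_r$ is a two-stage Gibbs sampler, and it is reversible with respect to $p^*$.

The lower bound is proved in three parts.

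1. Lemma 4 shows that if $s$ acquires a bias $\beta$, each move pushes the mean of $x$ by about $r\beta$.
2. Lemma 5 gives a potential for which Langevin steps produce a bias of order $Lh$.
3. In Section 6 we add up $j$ such pushes with $r\asymp j^{-1/2}$. This gives a squared displacement of order $jL^2h^2$.

Consider a hybrid chain with $p_0\in\mathscr P_2$ whose non-identity moves all equal $K_r$. Let $u_i$ be the value of $u$ in the $i$th move, and let $X_i$ be the $x$-coordinate just after that move. Put

$$e_i=\mathbb Eu_i,\qquad D_i=W_1\big(\mathrm{law}(u_i),\mathrm{law}(-u_i)\big).$$

For $i\ge2$, let $a_i=\prod(1-h_k)$, where the product is over the Langevin steps between moves $i-1$ and $i$. Let $Q_i$ be the kernel by which these steps act on $y$, and let $\beta_i=\mathbb E_{qQ_i}f$.

**Lemma 4.** For all $i\ge1$, $\ \mathbb EX_i\ge e_i-r^2D_i/2$. If $i\ge2$, $a_i\in[0,1]$ and $\beta_i\ge0$, then

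$$e_i\ge a_ie_{i-1}+r\beta_i-r^2D_{i-1},\qquad D_i\le(a_i+2r^2)D_{i-1}+2r\beta_i.\tag{6}$$

Suppose that, just before the first move, $x$ is symmetric and independent of $y$, and $\beta_1:=\mathbb Ef(y)\ge0$. Then (6) also holds for $i=1$, with $e_0=D_0=0$ and any $a_1$.

For $0<\alpha\le\frac1{32}$, let $\lambda=L/2$ and $\omega=\sqrt{\lambda/(2\alpha)}$, and choose

$$V(y)=\tfrac\lambda2y^2-\alpha\cos\omega y,\qquad f(y)=\tfrac12\big(\mathbb E_q[\cos\omega y]-\cos\omega y\big).\tag{7}$$

The function $V$ is even and $V''\in[L/4,3L/4]$, so $U$ is admissible.

**Lemma 5.** Let $V$ and $f$ be as in (7). Start $y$ from $q$ or from $N(0,1)$, and apply one or more Langevin steps for $V$ with arbitrary stepsizes. If the last stepsize is at least $32\alpha/L$, then $\mathbb Ef(y)\ge\alpha/8$.

In dimension $d\ge2$ we take $\lfloor d/2\rfloor\ge d/3$ independent copies of the planar target and move. If $d$ is odd, we add one standard Gaussian coordinate, which the move leaves alone.

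## 6 Strong Convexity Result

Throughout this section, $\kappa\ge4$ and $d\ge2$.

### 6.1 Theorem statements and discussion

**Theorem 1.** Let $p_0=N(0,I/m)$, let $1\le J\le N$, and let $h_1,\dots,h_N>0$ be arbitrary. There are an admissible $U$ and a hybrid chain with at most $J$ moves, all equal to the same reversible kernel, such that

$$2F(p_N)\ge mW_2^2(p_N,p^*)\ge c\,d\min\Big\{1,\frac{\kappa^2J}{N^2}\Big\}.$$

**Theorem 2.** Let $U$ be admissible and let $p_0=N(0,I/m)$.

1. If $h_k=\frac{12}{m(k+48\kappa)}$, then every hybrid chain satisfies $F(p_N)\le4032\,\kappa^2d/N$.
2. If $h_k=h\le\frac1{4L}$, then every hybrid chain with at most $J\ge0$ moves satisfies
$$F(p_N)\le\kappa d\,e^{-mNh/6}+28(J+13)\,dL^2h^2\log\frac e{mh}.$$

Let $N(\epsilon,J)$ be the least $N$ for which some schedule guarantees $F(p_N)\le\epsilon$ from $p_0=N(0,I/m)$. The guarantee must hold for all admissible $U$ and all hybrid chains with at most $J$ moves.

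**Corollary.** For $J\ge1$ and $0<\epsilon\le cd$,

$$N(\epsilon,\infty)=\Theta\Big(\frac{\kappa^2d}\epsilon\Big),\qquad N(\epsilon,J)=\tilde\Theta\Big(\min\Big\{\kappa\sqrt{\frac{Jd}\epsilon},\ \frac{\kappa^2d}\epsilon\Big\}\Big).$$

The same holds with $mW_2^2(\cdot,p^*)$ in place of $F$.

The lower bounds follow from Theorem 1 with $\min\{J,N\}$ moves. Theorem 2(1) gives the upper bound $O(\kappa^2d/\epsilon)$. For $J\le\kappa^2d/\epsilon$, let $\ell=\log(\kappa d/\epsilon)$ and apply Theorem 2(2) with $h=cL^{-1}\sqrt{\epsilon/(Jd\ell)}$. Then $O(\kappa\sqrt{Jd/\epsilon}\,\ell^{3/2})$ steps suffice.

The effect persists in the long run. Define

$$\mathrm{Bias}(h,n)=\sup\ \limsup_{i\to\infty}F\big(p_0(P_h^nK)^i\big),$$

where the supremum is over admissible $U$, exact moves $K$, and $p_0$ with $F(p_0)<\infty$.

**Theorem 3.** For $h\le\frac1{4L}$ and $1\le n\le\frac1{mh}$,

$$c\,\frac{dL^2h}{mn}\le\mathrm{Bias}(h,n)\le168\,\frac{dL^2h}{mn}\log(en).$$

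The lower bound holds with $K$ reversible, with $p_0=p^*$, and for the limit inferior of $\frac m2$ times the squared error of the mean.

At $n=1$, the stepsize $m\epsilon/(16dL^2)$ of [1] is thus the largest possible, up to a constant. Since the error is in the mean, averaging along the chain does not remove it. At $n=\lfloor1/(mh)\rfloor$ the bias is $\tilde\Theta(dL^2h^2)$, the scale found in [9] for $mW_2^2$ without moves.

**Remark 1.** Theorem 1 also limits what one-step arguments can prove about (1) itself. Suppose nondecreasing functions $\Phi_h$ satisfy $F(\mu P_h)\le\Phi_h(F(\mu))$ for all admissible $U$ and all $\mu$. Since $F(p_0)\le\kappa d$, data processing shows that $\Phi_{h_N}\circ\dots\circ\Phi_{h_1}(\kappa d)$ bounds $F(p_N)$ for every hybrid chain. This quantity is therefore at least $cd\min\{1,\kappa^2/N\}$.

### 6.2 Proof of Theorem 1

Take $m=1$. Let the *window* $\{k_0+1,\dots,N\}$ be the longest final segment, possibly empty, whose stepsizes have sum $T\le\frac14$.

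**Case 1: $T<\frac18$.** Then $k_0=0$ or $h_{k_0}>\frac18$. Take $U(x)=|x|^2$ and make no moves. We have $p_k=N(0,\frac{1+z_k}2I)$, where

$$z_0=1,\qquad z_k=(1-2h_k)^2z_{k-1}+4h_k^2 .$$

Hence $z_{k_0}\ge\frac1{16}$, and $z_N\ge(1-2T)^2z_{k_0}\ge\frac1{32}$. It follows that $W_2^2(p_N,p^*)=\frac d2(\sqrt{1+z_N}-1)^2\ge cd$.

**Case 2: $T\ge\frac18$.** Sort the stepsizes in the window as $h_{(1)}\ge h_{(2)}\ge\cdots$, and pad the list with zeros to length $N$. Let $j\le J$ attain $M=\max_{i\le J}\sqrt i\,h_{(i)}$. Then

$$\frac18\le T\le\sum_{i\le J}\frac M{\sqrt i}+(N-J)\frac M{\sqrt J}\le\frac{2MN}{\sqrt J},\qquad\text{so}\qquad\sqrt j\,h_{(j)}\ge\frac{\sqrt J}{16N}.\tag{8}$$

Use the potential (7) with

$$\alpha=\tfrac1{32}\min\{1,\kappa h_{(j)}\},\qquad r^2=\frac1{8j}.$$

Apply $K_r$ after each of the $j$ largest steps in the window, and make no other moves.

Before the first move, $x$ is a centered Gaussian independent of $y$. Each move follows a step of size at least $32\alpha/L$, so Lemma 5 gives $\beta_i\ge\alpha/8$ for all $i\le j$. Thus (6) holds for $1\le i\le j$. With $S=\sum_{i\le j}\beta_i$, its second inequality gives

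$$D_i\le(1+2r^2)^j\,2rS\le2e^{1/4}rS\le2.6\,rS .$$

Any product of factors $1-h_k$ over distinct steps of the window lies in $[\frac34,1]$. Unrolling the first inequality in (6), we get

$$\mathbb EX_j\ge\tfrac34rS-r^2\sum_{i=1}^jD_i\ge\Big(\frac34-\frac{2.6}8\Big)rS\ge0.4\,rS.$$

The remaining Langevin steps multiply this mean by at least $\frac34$. Since $S\ge j\alpha/8$, (8) shows that the mean of $x$ at time $N$ is at least

$$0.3\,rS\ge\frac{\sqrt j\,\alpha}{80}\ge c\min\Big\{1,\frac{\kappa\sqrt J}N\Big\}.$$

This holds in each of the $\lfloor d/2\rfloor$ planes, and $p^*$ has mean zero. The theorem follows from (4). $\blacksquare$

### 6.3 Proof of Theorem 2

The bounds $\frac m2|x|^2\le U(x)-U(0)\le\frac L2|x|^2$ give $F(p_0)\le\kappa d$, as in [1]. By (4), any law with finite $F$ lies in $\mathscr P_2$. So Lemma 3 may be applied after each move.

*Part 1.* Write $b_k=k+48\kappa$, and note that $h_k\le\frac1{4L}$. Data processing and Lemma 3 with $n=1$ give

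$$F(p_k)\le\Big(1-\frac2{b_k}\Big)F(p_{k-1})+\frac{4032\,\kappa^2d}{b_k^2}.$$

The bound $F(p_k)\le4032\,\kappa^2d/b_k$ holds at $k=0$. It follows for all $k$ by induction, because $\frac{b-2}{b(b-1)}+\frac1{b^2}\le\frac1b$ for $b>1$.

*Part 2.* Let $n_0=\lfloor1/(mh)\rfloor$, so that $\frac12\le mn_0h\le1$. Cut the chain into runs after every move and after the steps $N,N-n_0,N-2n_0,\dots$. By Lemma 3 and data processing, a run of length $n$ multiplies $F$ by at most $e^{-mnh/6}$ and adds at most $28\delta\log\frac e{mh}$.

An error added at step $k$ is multiplied by at most $e^{-mh(N-k)/6}$ by time $N$. Over all runs, these factors sum to at most $J+\sum_{i\ge0}e^{-i/12}\le J+13$. $\blacksquare$

### 6.4 Proof of Theorem 3

By Lemma 3 and data processing,

$$F\big(p_0(P_h^nK)^i\big)\le e^{-imnh/6}F(p_0)+\frac{168\,\delta\log(en)}{mnh}.\tag{9}$$

This gives the upper bound.

For the lower bound, take $m=1$, $p_0=p^*$, and the potential (7) with $\alpha=Lh/32$. Let $a=(1-h)^n$, and use $K_r$ with $r^2=(1-a)/8$. All the $\beta_i$ equal one number $\beta$, and Lemma 5 gives $\beta\ge Lh/256$. By (6),

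$$D_i\le\frac{2r\beta}{1-a-2r^2}=\frac\beta{3r},\qquad e_i\ge ae_{i-1}+\frac23r\beta .$$

Since $1-a\le\min\{1,nh\}$,

$$\liminf_{i\to\infty}\mathbb EX_i\ge\frac{2r\beta}{3(1-a)}-\frac{r\beta}6\ge\frac{r\beta}{2(1-a)}\ge\frac\beta{\sqrt{32nh}}.\tag{10}$$

Square this, sum over the planes, undo the rescaling, and apply (4). $\blacksquare$

**Remark 2.** Gaussian targets are also affected. With $m=1$, take $V(y)=Ly^2/2$, $f(y)=\frac12(e^{-1/2}-\cos\sqrt Ly)$ and $n=\lceil1/(Lh)\rceil$. Then $qP_h^n=N(0,(1+z)/L)$, where

$$z=\frac{Lh}{2-Lh}\big(1-(1-Lh)^{2n}\big)\in[Lh/3,\,1].$$

So $\beta=\frac12e^{-1/2}(1-e^{-z/2})\ge cLh$. Since $nh\le2/\kappa$, the argument for (10) gives a bias of at least $c\kappa\,dL^2h^2$. Without moves the bias is $O(dL^2h^2)$, so the Gibbs move multiplies it by at least $c\kappa$.

## 7 Weak Convexity Result

We now allow $m=0$. In this setting, [1] uses an assumption on the stationary law of (1) to keep $W_2(p_k,p^*)$ within a constant multiple of its initial value $C_1$. For hybrid chains we take such a bound as the hypothesis. A hybrid chain with admissible $U$ and constant stepsize $h$ is **stable** if

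$$F(p_0)<\infty\qquad\text{and}\qquad W_2(p_k,p^*)\le C_1\ \text{ for all }k.$$

### 7.1 Theorem statement and discussion

**Theorem 4.** Let $d\ge2$, $h\le\frac1{4L}$ and $\sqrt{dh}\le C_1/76$.

1. Every stable chain satisfies
$$F(p_k)\le\exp\Big(-\frac{kLh\sqrt{dh}}{3C_1}\Big)F(p_0)+29\,LC_1\sqrt{dh}.$$
2. Some stable chain satisfies $\liminf_kF(p_k)\ge c\,LC_1\sqrt{dh}$.
3. If $0<\epsilon\le LC_1^2/16$, some stable chain satisfies $F(p_k)>\epsilon$ for all $k<C_1^2/(64\epsilon h)$.

Suppose a stepsize in this range guarantees error at most $\epsilon$ from step $k$ onwards. For $\epsilon\le LC_1^2/16$, parts 2 and 3 then force

$$h=O\Big(\frac{\epsilon^2}{C_1^2dL^2}\Big),\qquad k=\Omega\Big(\frac{L^2C_1^4d}{\epsilon^3}\Big).$$

These are the terms with explicit dependence on $d$ in the weak convexity theorem of [1]. Part 1 attains them up to a factor $\log(F(p_0)/\epsilon)$ in $k$. The proof is in Section 8.1.

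## 8 Supplementary Materials

We will use the following integration by parts formula, which is justified in Section 8.2. For $t>0$ and every Lipschitz $C^1$ vector field $v$,

$$\mathbb E\,\mathrm{div}\,v(x_t)=\mathbb E\langle g_t-w_t,\,v(x_t)\rangle.\tag{11}$$

**Proof of Lemma 1.** Put $\eta^2=L^2(h^2\|g_0\|^2+2hd)$. Since $\nabla U$ is $L$-Lipschitz,

$$\|g_t-g_{t'}\|\le\eta\qquad\text{for all }t,t'\in[0,h].\tag{12}$$

Taking $v=\nabla U$ in (11) gives $\|g_t\|^2\le Ld+\|w_t\|\|g_t\|$, and hence $\|g_t\|^2\le\|w_t\|^2+2Ld$. By (12), $\|g_0\|^2\le2\|w_t\|^2+4Ld+2\eta^2$. Substituting this into the definition of $\eta$ and using $Lh\le\frac14$ gives $\eta^2\le\frac18\|w_t\|^2+3L^2hd+\frac18\eta^2$. Therefore

$$\eta^2\le\tfrac17\|w_t\|^2+4L^2hd\qquad\text{for all }t\in(0,h].\tag{13}$$

By the chain rule (Section 8.2), for almost every $t$,

$$\frac d{dt}F(\mu_t)=-\|w_t\|^2+\mathbb E\langle w_t,g_t-g_0\rangle\le-\tfrac34\|w_t\|^2+\eta^2\le-\tfrac12\|w_t\|^2+4L^2hd .$$

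Integrating over $(0,h]$ proves the lemma. $\blacksquare$

**Proof of Lemma 2.** We may assume $F(\nu)<\infty$.

*Step 1: splitting.* Let $\tilde\mu_0$ be the law of $x_0-hg_0$, and let $\tilde\mu_t$ be its heat flow, so that $\tilde\mu_h=\mu_h$. Couple $x_0$ optimally with $y\sim\nu$. Expanding $\|x_0-hg_0-y\|^2$ and using convexity of $U$, we get

$$W_2^2(\tilde\mu_0,\nu)\le W_2^2(\mu,\nu)+2h(\mathbb E_\nu U-\mathbb E_\mu U)+h^2\|g_0\|^2.$$

Monotonicity of the Fisher information gives $H(\tilde\mu_t)\ge H(\mu_h)+(h-t)\mathcal I(\mu_h)$. So by (5),

$$W_2^2(\mu_h,\nu)\le W_2^2(\tilde\mu_0,\nu)+2h\big(H(\nu)-H(\mu_h)\big)-h^2\mathcal I(\mu_h).$$

Adding the two inequalities,

$$F(\mu_h)\le F(\nu)+\frac{W_2^2(\mu,\nu)-W_2^2(\mu_h,\nu)}{2h}+R,\tag{14}$$

where $R=\mathbb EU(x_h)-\mathbb EU(x_0)+\frac h2\big(\|g_0\|^2-\mathcal I(\mu_h)\big)$.

*Step 2: cancellation in $R$.* Define $\psi_t=\mathbb E\Delta U(x_t)-\frac12\|g_t\|^2$. By Itô's formula,

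$$\begin{aligned}\mathbb EU(x_h)-\mathbb EU(x_0)&=\int_0^h\big(\mathbb E\Delta U(x_t)-\mathbb E\langle g_t,g_0\rangle\big)\,dt\\&=\int_0^h\Big(\psi_t-\tfrac12\|g_0\|^2+\tfrac12\|g_t-g_0\|^2\Big)dt.\end{aligned}$$

By (11),

$$\mathcal I(\mu_h)=\|g_h-w_h\|^2\ge2\,\mathbb E\langle g_h-w_h,g_h\rangle-\|g_h\|^2=2\psi_h .$$

Together with (12), these give

$$R\le\int_0^h\big(\psi_t-\psi_h+\tfrac12\eta^2\big)\,dt.\tag{15}$$

*Step 3: the increment of $\psi$.* We must bound $\psi_t-\psi_h$ without differentiating $\Delta U$. Fix $t\in(0,h)$, let $\tau=h-t$, and define

$$\Gamma(z)=\mathbb E\,\nabla U(z+\sqrt{2\tau}\,\xi),\qquad v(x)=\Gamma\big(x-\tau\nabla U(x)\big).$$

Given $(x_0,x_t)$, the point $x_h$ has law $N(x_t-\tau g_0,2\tau I)$. Therefore

$$\mathbb E[g_h\mid x_0,x_t]=\Gamma(x_t-\tau g_0),\qquad\mathbb E\Delta U(x_h)=\mathbb E\,(\mathrm{div}\,\Gamma)(x_t-\tau g_0).\tag{16}$$

We have $0\preceq\nabla\Gamma\preceq LI$. A product of two positive semidefinite matrices has nonnegative trace, so

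$$\mathrm{div}\,v(x_t)\le(\mathrm{div}\,\Gamma)(x_t-\tau g_t).$$

Gaussian integration by parts gives $\mathrm{div}\,\Gamma(z)=\mathbb E\langle\nabla U(z+\sqrt{2\tau}\xi),\xi\rangle/\sqrt{2\tau}$. Hence $\mathrm{div}\,\Gamma$ is Lipschitz with constant $L\sqrt{d/(2\tau)}$. Using (12), (16) and $\eta^2\ge2L^2hd$, we obtain

$$\mathbb E\,\mathrm{div}\,v(x_t)\le\mathbb E\Delta U(x_h)+L\eta\sqrt{hd/2}\le\mathbb E\Delta U(x_h)+\tfrac12\eta^2 .$$

Also, (16) gives $\|v(x_t)-\mathbb E[g_h\mid x_0,x_t]\|\le Lh\eta$. Now apply (11) to $\nabla U-v$, and recall that $g_t-w_t$ is a function of $x_t$:

$$\begin{aligned}\mathbb E\Delta U(x_t)-\mathbb E\Delta U(x_h)&\le\mathbb E\langle g_t-w_t,\,g_t-v(x_t)\rangle+\tfrac12\eta^2\\&\le\mathbb E\langle g_t-w_t,\,g_t-g_h\rangle+Lh\eta\big(\|g_t\|+\|w_t\|\big)+\tfrac12\eta^2.\end{aligned}$$

By (12) and $Lh\|g_0\|\le\eta$, the terms on the right satisfy

$$\mathbb E\langle g_t,g_t-g_h\rangle\le\tfrac12\|g_t\|^2-\tfrac12\|g_h\|^2+\tfrac12\eta^2,$$

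$$|\mathbb E\langle w_t,g_t-g_h\rangle|\le\eta\|w_t\|,\qquad Lh\|g_t\|\le\tfrac54\eta .$$

Consequently $\psi_t-\psi_h\le\frac94\eta^2+\frac54\eta\|w_t\|$. By Young's inequality and (13),

$$\psi_t-\psi_h+\tfrac12\eta^2\le5\eta^2+\tfrac14\|w_t\|^2\le\|w_t\|^2+20L^2hd .$$

With (15) and Lemma 1, this gives $R\le2\big(F(\mu)-F(\mu_h)\big)+28\delta$. Substituting into (14) proves the lemma. $\blacksquare$

**Proof of Lemma 3.** Write $F_k=F(\mu P_h^k)$, which is finite by Lemma 1. For $1\le j\le n$ define

$$A_j=\frac{\sum_{k=j}^nF_k+2F_n}{n-j+3},$$

so that $A_n=F_n$. For $0\le j<n$, apply Lemma 2 to $\mu P_h^k$ and sum over $k=j,\dots,n-1$:

$$(n-j+2)A_{j+1}\le2F_j+(n-j)\big(F(\nu)+28\delta\big)+\frac{W_2^2(\mu P_h^j,\nu)}{2h}.\tag{17}$$

The choice $\nu=\mu P_h^j$ gives $A_{j+1}\le F_j+28\delta$. So for $1\le j<n$,

$$A_j=\frac{F_j+(n-j+2)A_{j+1}}{n-j+3}\ge A_{j+1}-\frac{28\delta}{n-j+3}.$$

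Summing over $j$ gives $F_n\le A_1+28\delta\log n$.

Next take $j=0$ in (17), with $\nu=\nu_\theta$ from (3) and $\theta=\frac{mnh}{1+mnh}$. Since $\theta=mnh(1-\theta)$, the Wasserstein terms cancel. This leaves

$$A_1\le\Big(1-\frac{n\theta}{n+2}\Big)F_0+28\delta .$$

The lemma follows because $\frac n{n+2}\ge\frac13$ and $\theta\ge mnh/2$. $\blacksquare$

**Proof of Lemma 4.** Let $s_i,\sigma_i$ be the two signs drawn in the $i$th move. The function $\tanh$ is odd and 1-Lipschitz, so

$$|\mathbb E\sigma_i|=\tfrac12\big|\mathbb E\tanh(ru_i)-\mathbb E\tanh(-ru_i)\big|\le\tfrac12rD_i.\tag{18}$$

As $X_i=u_i-r\sigma_i$, this proves the first claim.

Let $i\ge2$. Between moves, the two coordinates evolve separately with independent noise. Hence

$$u_i=a_i(u_{i-1}-r\sigma_{i-1})+G+rs_i,$$

where $G$ is a centered Gaussian independent of $(u_{i-1},\sigma_{i-1},s_i)$. Move $i-1$ draws $y$ from $(1+\sigma_{i-1}f)q$, so

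$$\mathbb E[s_i\mid u_{i-1},\sigma_{i-1}]=\beta_i+\rho\,\sigma_{i-1},\qquad\rho=\mathbb E_q[f\cdot Q_if]\in[-1,1].$$

Thus $e_i=a_ie_{i-1}+r\beta_i+r(\rho-a_i)\mathbb E\sigma_{i-1}$. With (18), this gives the first inequality in (6).

For the second, let $\bar u$ have the law of $-u_{i-1}$, coupled so that $\mathbb E|u_{i-1}-\bar u|=D_{i-1}$. Draw a sign $\bar\sigma$ with conditional mean $\tanh(r\bar u)$, and then a sign $\bar s$ with conditional mean $-\beta_i+\rho\bar\sigma$. The triple $(\bar u,\bar\sigma,\bar s)$ has the law of $-(u_{i-1},\sigma_{i-1},s_i)$. Take $G$ independent of both triples. Since $G$ is symmetric, $a_i(\bar u-r\bar\sigma)+G+r\bar s$ has the law of $-u_i$.

Two signs can be coupled so that their expected distance equals the distance between their means. Doing this at both stages gives

$$\mathbb E|\sigma_{i-1}-\bar\sigma|\le rD_{i-1},\qquad\mathbb E|s_i-\bar s|\le2\beta_i+rD_{i-1}.$$

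The triangle inequality now gives the bound on $D_i$.

For $i=1$, we have $u_1=x+rs_1$ with $x$ symmetric and independent of $s_1$. So $e_1=r\beta_1$. Keeping $x$ and coupling $s_1$ with a sign of mean $-\beta_1$ gives $D_1\le2r\beta_1$. $\blacksquare$

**Proof of Lemma 5.** We compare the Fourier coefficient at frequency $\omega$ under $q$ and under the chain.

*The target.* Let $\mathbb E_0$ denote expectation under $N(0,1/\lambda)$. Each power of $\cos\omega y$ is a nonnegative combination of the functions $\cos k\omega y$, so it has nonnegative $\mathbb E_0$-mean. In particular, $\mathbb E_0\cos^2\omega y\ge\frac12$. Expanding the exponential gives $1\le\mathbb E_0e^{\alpha\cos\omega y}\le e^\alpha$ and

$$\mathbb E_q\cos\omega y=\frac{\mathbb E_0[\cos\omega y\;e^{\alpha\cos\omega y}]}{\mathbb E_0e^{\alpha\cos\omega y}}\ge\frac\alpha{2e^\alpha}\ge\frac\alpha3.\tag{19}$$

*An invariant bound.* We claim that at every step the characteristic function $\varphi$ of $y$ satisfies

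$$\zeta^2|\varphi(\zeta)|\le8\lambda\qquad\text{for }0<\zeta\le\omega.\tag{20}$$

For $N(0,1)$ this holds because $\zeta^2e^{-\zeta^2/2}\le1\le\lambda$. For $q$ it holds because $2\alpha=\lambda/\omega^2$ and

$$|\varphi(\zeta)|\le e^{-\zeta^2/(2\lambda)}+e^\alpha-1\le\frac\lambda{\zeta^2}+2\alpha\le\frac{2\lambda}{\zeta^2}.$$

Assume (20), and let $\varphi_+$ be the characteristic function after the step

$$y\mapsto(1-h\lambda)y-h\alpha\omega\sin\omega y+\sqrt{2h}\,\xi .$$

The bound (20) is trivial for $\zeta^2<8\lambda$. For $8\lambda\le\zeta^2\le\omega^2$ we prove the stronger bound

$$\zeta^2|\varphi_+(\zeta)|\le8\lambda(1+h\zeta^2)e^{-h\zeta^2}.\tag{21}$$

If $h\lambda>\frac12$, then $\zeta^2|\varphi_+(\zeta)|\le\zeta^2e^{-h\zeta^2}\le2\lambda h\zeta^2e^{-h\zeta^2}$, which implies (21).

If $h\lambda\le\frac12$, we use $|e^{i\vartheta}-1|\le|\vartheta|$ to get

$$|\varphi_+(\zeta)|\le e^{-h\zeta^2}\big(|\varphi((1-h\lambda)\zeta)|+h\alpha\omega\zeta\big).$$

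Here $(1-h\lambda)^{-2}\le1+6h\lambda\le1+\frac34h\zeta^2$ and $\alpha\omega\zeta\le\lambda/2$. So by (20),

$$\zeta^2|\varphi_+(\zeta)|\le8\lambda\big(1+\tfrac34h\zeta^2+\tfrac1{16}h\zeta^2\big)e^{-h\zeta^2},$$

which again implies (21). This proves the claim.

*The last step.* We have $\omega^2\ge16\lambda$, and the last stepsize satisfies $h\omega^2=hL/(4\alpha)\ge8$. By (21) at $\zeta=\omega$, the final law satisfies

$$|\mathbb E\cos\omega y|\le16\alpha\cdot9e^{-8}\le\frac\alpha{12}.$$

Together with (19), this gives $\mathbb Ef(y)\ge\frac12(\frac\alpha3-\frac\alpha{12})=\frac\alpha8$. $\blacksquare$

### 8.1 Proof of Theorem 4

*Part 1.* Apply Lemma 2 with $\mu=p_k$ and $\nu=\nu_\theta$ from (3). By stability and data processing,

$$3F(p_{k+1})\le(3-\theta)F(p_k)+\frac{\theta^2C_1^2}{2h}+28\delta .$$

Iterating gives

$$F(p_k)\le e^{-k\theta/3}F(p_0)+\frac{\theta C_1^2}{2h}+\frac{28\delta}\theta.$$

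Take $\theta=Lh\sqrt{dh}/C_1$, which is at most $1$.

*Part 2.* Let $m=19L\sqrt{dh}/C_1$, so that $m\le L/4$. Take the chain in the lower bound of Theorem 3, with this $m$, with $n=1$, and with $p_0=p^*$. By (4) and (9),

$$W_2^2(p_k,p^*)\le336\,dL^2h/m^2\le C_1^2\qquad\text{for all }k,$$

so the chain is stable. Theorem 3 gives $\liminf_kF(p_k)\ge c\,dL^2h/m=\frac c{19}LC_1\sqrt{dh}$.

*Part 3.* Take $U(x)=\frac m2|x|^2$ with $m=16\epsilon/C_1^2\le L$, and make no moves. Let $p_0=N(\bar x,I/m)$ with $|\bar x|=C_1/2$. Then

$$p_k=N\Big((1-mh)^k\bar x,\ \frac{1+z_k}mI\Big),\qquad0\le z_k\le mh.$$

So $W_2^2(p_k,p^*)\le C_1^2/4+dh\le C_1^2$, and the chain is stable. By (4), $F(p_k)\ge2\epsilon(1-2kmh)$. This exceeds $\epsilon$ when $k<1/(4mh)=C_1^2/(64\epsilon h)$. $\blacksquare$

### 8.2 Some regularity results

It remains to justify the calculus used in Lemmas 1 and 2.

*Integration by parts.* For $t>0$, $\mu_t$ is a Gaussian convolution of a law in $\mathscr P_2$. Its density is smooth and positive, and

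$$\nabla\log\mu_t(x_t)=-\mathbb E[\sqrt2B_t\mid x_t]/(2t).$$

So $\mathcal I(\mu_t)\le d/(2t)$, and both $g_t$ and $w_t$ are square integrable. Formula (11) follows by integrating by parts against a smooth cutoff and using dominated convergence.

*Chain rule.* By Itô's formula, $\mu_t$ solves the continuity equation with a velocity field whose value at $x_t$ is $-w_t+g_t-\mathbb E[g_0\mid x_t]$. On each interval $[t_0,h]$ with $t_0>0$, this velocity and the slope $\|w_t\|$ of $F$ are bounded, the former in $L^2$. By [18, Corollary 2.4.10, Theorems 8.3.1 and 10.4.9, and Section 10.1.2], $F(\mu_t)$ is absolutely continuous there. Its derivative is the $L^2$ inner product of $w_t$ with the velocity.

*The endpoint $t=0$.* The map $x\mapsto x-t\nabla U(x)$ is a diffeomorphism with Jacobian determinant at least $(1-tL)^d$, and convolution does not increase $H$. Hence $H(\mu_t)\le H(\mu)-d\log(1-tL)$. Also $\mathbb EU(x_t)\to\mathbb EU(x_0)$, because $U$ has at most quadratic growth. Thus $\limsup_{t\downarrow0}F(\mu_t)\le F(\mu)$, which justifies integrating from $t=0$ in the proof of Lemma 1.
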